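# Spanning hypertrees with few roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a spanning hypertree with the fewest roots in a directed hypergraph with $n$ nodes and at most $n$ hyperarcs, such as a basis of a hyperflow problem. For every fixed $\varepsilon>0$, we give deterministic algorithms which approximate the minimum within a factor $n^{\varepsilon}$ in quasi-polynomial time, and within a polylogarithmic factor in time $\exp(O(n^{\varepsilon}))$. The same bounds follow for the zero forcing number of unweighted graphs and digraphs. Then, from a recent hardness theorem on feedback vertex sets, we deduce that neither problem has a polynomial time constant factor approximation unless P = NP.

*Keywords:* Hypergraphs; Spanning hypertrees; Zero forcing; Approximation algorithms; Linear programming hierarchies

## 1. Introduction

Spanning hypertrees were defined by Cambini, Gallo and Scutellà [4] in order to carry the network simplex method over to hypergraphs. A spanning hypertree with root set $R$ reduces a basis to a triangular part and a *root matrix* of order $|R|$. Given the inverse of the root matrix, flows and potentials are computed in $O(|R|^2+size(\mathscr H))$ time. The least number of roots thus measures how far a basis is from behaving like a spanning tree. In [4] the roots are chosen greedily, with no guarantee on their number.

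The same quantity appears in other areas. It is the width of the narrowest border in a bordered triangular form of a matrix, for which heuristics have long been used [8]. It also includes the zero forcing number $Z(G)$ of a graph [2], which is the least number of leaders making a network strongly structurally controllable [11].

Little is known about its approximability. In [1], *weighted* zero forcing is shown to be hard to approximate within $2^{\log^{1-\varepsilon}n}$. For unweighted undirected graphs, the polynomial algorithm of [5] achieves the ratio $w+1$ when given a path decomposition of width $w$. Since the pathwidth is at most $Z(G)$ [1], an optimal decomposition gives a ratio of order $\sqrt n$. We know of no earlier guarantee with a smaller exponent, even in quasi-polynomial time.

Here, for hypergraphs with $n$ nodes and at most $n$ hyperarcs, and with unweighted roots, we obtain the ratio $n^\varepsilon$ in quasi-polynomial time for every fixed $\varepsilon>0$. The proof rests on two properties of the orders in which a hypergraph can be visited. First, the pointwise minimum and maximum of two good orders are good. Second, two good orders can disagree only a few times across any monotone staircase. Both properties have local proofs, so they hold also for the solutions of a Sherali–Adams relaxation [14].

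The remaining tools are known. Conditioning to remove correlations comes from [3,13], amplification by minima and maxima from [15], and region growing from [6,9]. The combination of conditioning with dyadic time intervals was used for scheduling in [10].

In Section 2 the problem is restated in terms of orders. The relaxation and its properties are presented in Section 3. Section 4 contains a decomposition theorem, from which the algorithm is derived in Section 5. Zero forcing and the hardness results are treated in Section 6.

## 2. The minimum root set problem

Let $\mathscr H=(V,E)$ have $n$ nodes and $m$ hyperarcs. A spanning hypertree may use any node of a hyperarc as its head, so we identify a hyperarc $e$ with the non-empty set $T_e\cup\{h_e\}$ of its nodes. We put $size(\mathscr H)=\sum_e|e|$. Logarithms written $\log$ are in base 2.

A *triangular sequence* is a sequence $(e_1,v_1,\dots,e_p,v_p)$ with $v_j\in e_j$ for all $j$, and $v_j\notin e_i$ for $i<j$. Let $R$ and $E_X$ be the sets of the nodes and of the hyperarcs which do not occur in it. Then $e_j\subseteq R\cup\{v_1,\dots,v_j\}$, and we call $(R,e_1,v_1,\dots,e_p,v_p)$ a *spanning hypertree*, with *root set* $R$ and *external* hyperarcs $E_X$. Equivalently, $R$ is a root set if all the nodes can be visited from $R$ by the following rule: a hyperarc with exactly one unvisited node visits that node.

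In [4] it is also required that no external hyperarc lie inside $R$. Such a hyperarc can be used to visit one of the roots, so this requirement can always be met by shrinking $R$.

Let $\rho(\mathscr H)$ be the least size of a root set. Since $|E_X|=|R|+m-n$, the least value of $|R|+|E_X|$ is

$$\operatorname{def}(\mathscr H)=2\rho(\mathscr H)+m-n,$$

which we call the *deficiency*. A triangular sequence read backwards is a triangular sequence of the *transposed* hypergraph, in which nodes and hyperarcs exchange roles. Hence transposition preserves the deficiency.

### 2.1. Labellings

A *labelling* is an injective map $t$ from $V$ to the integers. Let $\ell_t(e)$, the *last node* of $e$, be its node with the largest label, and let $d_t(v)$ be the number of hyperarcs whose last node is $v$. The *defect* of $t$ is

$$D(t)=\sum_{v\in V}|d_t(v)-1|.$$

**Proposition 2.1.** *Each labelling $t$ yields a spanning hypertree with $|R|+|E_X|=D(t)$, and $\min_t D(t)=\operatorname{def}(\mathscr H)$.*

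**Proof.** Let $z$ be the number of nodes with $d_t(v)=0$. As $\sum_v d_t(v)=m$, we have $D(t)=2z+m-n$. For every other node $v$ choose a hyperarc whose last node is $v$. In the order of the labels these pairs form a triangular sequence, with $z$ roots. Conversely, given a spanning hypertree, label $R$ first and then $v_1,\dots,v_p$. Then $d_t(v_j)\ge1$ for all $j$, and so $z\le|R|$. □

### 2.2. Ordered partitions

Let $(V_1,\dots,V_p)$ be an ordered partition of $V$. The hypergraph $\mathscr H_i$ has node set $V_i$, and a hyperarc $e\cap V_i$ for each $e\in E$ such that $V_i$ is the last part met by $e$. If labellings of $\mathscr H_1,\dots,\mathscr H_p$ are concatenated, the defect of the resulting labelling of $\mathscr H$ is the sum of their defects.

Given a labelling $t$ of $\mathscr H$, call $e$ *misplaced* if $\ell_t(e)$ is not in the last part met by $e$. Let $d_t^i$ refer to $\mathscr H_i$ and to the restriction of $t$ to $V_i$. A hyperarc which is not misplaced keeps its last node. Therefore, for $v\in V_i$,

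$$|d^i_t(v)-1|\le|d_t(v)-1|+\#\{e: v\in e,\ e\text{ misplaced}\}.\tag{2.1}$$

### 2.3. Subcubic hypergraphs

A hypergraph is *subcubic* if each hyperarc has at most three nodes and each node is in at most three hyperarcs.

**Proposition 2.2.** *Let $\mathscr H$ have no isolated nodes. In polynomial time one can construct a subcubic $\mathscr H'$ with at most $3\,size(\mathscr H)$ nodes and with the same deficiency, and convert any spanning hypertree of $\mathscr H'$ into one of $\mathscr H$ without increasing $|R|+|E_X|$.*

**Proof.** To *split* a node $v$, replace it by two nodes $v'$ and $v''$, distribute its incidences between them, and add the hyperarc $\{v',v''\}$. This leaves $m-n$ unchanged. An old root set, with $v'$ in place of $v$, is still a root set, since each of $v',v''$ can be visited as soon as the other is. Conversely, identify $v'$ with $v''$ in a visit of the new hypergraph. Each step is then either legal in the old hypergraph or reaches a node already visited. So the image of a root set is a root set.

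To split a hyperarc, do the same in the transposed hypergraph. A node or hyperarc with $d>3$ incidences can be split into two, with $3$ and $d-1$ incidences. Thus at most $2\,size(\mathscr H)$ splittings are needed, and each adds one node. □

## 3. Local systems of labellings

In this section and in the next one, $\mathscr H$ is subcubic and has $n\le N$ nodes, where $N\ge4$ is a parameter. Labels are taken from $\{0,\dots,\Lambda-1\}$, where the *range* $\Lambda$ is a power of two.

A *system* $P$ of *level* $r$ assigns to each $S\subseteq V$ with $|S|\le r$ a probability distribution on the injective labellings of $S$, consistently under restriction. No distribution on the labellings of the whole of $V$ need exist. Nevertheless, any function of the labels of at most $r$ nodes has a well defined expectation, and any inequality involving at most $r$ nodes can be averaged.

Since $d_t(v)$ depends on at most seven nodes, for $r\ge7$ we can define

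$$D(P)=\sum_{v\in V}\mathbb E\,|d_t(v)-1|.$$

All the systems below have level at least 7. Minimizing $D(P)$ is a linear program of size $(n\Lambda)^{O(r)}$, and for $\Lambda\ge n$ its value is at most $\operatorname{def}(\mathscr H)$. Independent labellings from two systems are defined by taking the product distribution on each $S$.

For an integer threshold $a$, we write

$$F_v(a)=\Pr[t(v)\le a],\qquad \delta_a(u,v)=\Pr[t(v)\le a<t(u)].$$

By distinguishing whether $t(u)\le a$ or not, we get

$$\delta_a(x,v)\le\delta_a(x,u)+\delta_a(u,v).\tag{3.1}$$

As an example, consider the hypergraph of a full tridiagonal matrix. The natural order and its reverse both have defect 2. In their uniform mixture any two nodes occur in either order with probability $1/2$, so these frequencies give no guidance. Once the label of the first node is fixed, the whole order is determined.

### 3.1. Conditioning

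Conditioning a system of level $r$ on the labels of at most $b$ nodes gives a system of level $r-b$. Call an ordered pair $(u,v)$, possibly with $u=v$, *locked* if for some $a$

$$0.1\le F_u(a)\le0.9\quad\text{and}\quad\delta_a(u,v)+\delta_a(v,u)\le0.02.$$

**Proposition 3.1.** *Let $q\ge2$ and $b=\lceil1800\,q^2\ln N\rceil$, and let $P_0$ have level at least $b+7$ and range $\Lambda\le N^3$. By conditioning on the labels of at most $b$ nodes one can obtain a system $P$ with $D(P)\le3D(P_0)$ and with at most $(n/q)^2$ locked pairs.*

**Proof.** For a locked pair, the indicators of $t(u)\le a$ and $t(v)\le a$ have covariance at least $0.09-0.02=0.07$. By Pinsker's inequality, the mutual information satisfies $I(t(u);t(v))\ge2(0.07)^2>1/200$.

Choose nodes $u,v_1,\dots,v_b$ independently and uniformly. For each choice, the chain rule gives

$$\sum_{i=1}^b I\big(t(u);t(v_i)\mid t(v_1),\dots,t(v_{i-1})\big)\le\ln\Lambda\le3\ln N.$$

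Hence there is a set $X$ of fewer than $b$ nodes such that the average of $I(t(u);t(v)\mid t|_X)$ over all pairs $(u,v)$ is at most $3\ln N/b$.

Draw $t|_X$ from $P_0$ and condition on it. The expected number of locked pairs is at most $600\,n^2\ln N/b\le(n/q)^2/3$, and the expected defect is $D(P_0)$. By Markov's inequality, for some outcome neither quantity exceeds three times its expectation. □

### 3.2. Minimum and maximum of two labellings

Let $t_0,t_1$ be independent labellings from a system $P$. The maps $\min\{2t_0,2t_1+1\}$ and $\max\{2t_0,2t_1+1\}$, taken node by node, are injective. They define systems $P^{\min}$ and $P^{\max}$ with the same level as $P$ and twice its range.

**Lemma 3.1.** *$D(P^{\min})\le3D(P)$ and $D(P^{\max})\le3D(P)$.*

**Proof.** Let $z(P)=\sum_v\Pr[d_t(v)=0]$ and $x(P)=\sum_v\mathbb E\max\{d_t(v)-1,0\}$. For every system, $D=z+x$ and $z-x=n-m$.

Suppose that the minimum at $v$ is attained by $t_i$. If $v$ is the last node of $e$ for $t_i$, it is also its last node for the minimum, since the labels of the other nodes can only decrease. So a node with $d=0$ for the minimum has $d=0$ for $t_0$ or for $t_1$. It follows that $z(P^{\min})\le2z(P)$, and therefore $x(P^{\min})\le z(P)+x(P)$.

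Suppose now that the maximum at $v$ is attained by $t_i$. If $v$ is the last node of $e$ for the maximum, it is also its last node for $t_i$. It follows that $x(P^{\max})\le2x(P)$, and therefore $z(P^{\max})\le z(P)+x(P)$. □

These operations allow us to suppress the unlikely labels of all the nodes at once. Put $\eta=N^{-2}$, and let $j$ be the least integer with $(4/5)^{2^j}\le\eta$. Then $2^j=O(\log N)$ and $9^j=O(\log^4N)$.

The *sharpening* $Q$ of $P$ is obtained by applying $j$ times the map $P\mapsto(P^{\min})^{\max}$. It has range $4^j\Lambda$. For a labelling $t'$ from $Q$, let $s(v)=\lfloor t'(v)/4^j\rfloor$.

**Proposition 3.2.** *$D(Q)\le9^jD(P)$. Moreover, with $F_v$ referring to $P$:*

(i) *if $F_v(a)\le1/5$, then $\Pr[s(v)\le a]\le\eta$;*

(ii) *if $F_v(a)\ge4/5$, then $\Pr[s(v)>a]\le\eta$.*

**Proof.** The first claim follows from Lemma 3.1. Once the appended binary digits are discarded, each round replaces the label of $v$ by the maximum of two minima of two independent copies. A lower tail probability $\pi$ becomes $(1-(1-\pi)^2)^2$, and an upper tail probability $\pi$ becomes $1-(1-\pi^2)^2$. Both are at most $4\pi^2$. So $4\pi$, which is initially at most $4/5$, is at most $(4/5)^{2^j}$ after $j$ rounds. □

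### 3.3. The staircase inequality

**Proposition 3.3.** *Let $t$ and $t'$ be independent labellings from systems $P$ and $Q$, write $\ell=\ell_t$ and $\ell'=\ell_{t'}$, and let $g$ be a nondecreasing function. Then*

$$\sum_{e\in E}\Pr\Big[\,t(\ell'(e))\le g\big(t'(\ell'(e))\big)<t(\ell(e))\,\Big]\le D(P)+D(Q).$$

**Proof.** Let $\varphi(v)=1$ if $t(v)\le g(t'(v))$, and $\varphi(v)=0$ otherwise. For each $e$ we have $t(\ell'(e))\le t(\ell(e))$ and $t'(\ell'(e))\ge t'(\ell(e))$. Hence $\varphi(\ell'(e))\ge\varphi(\ell(e))$. On the event in the statement, $\varphi(\ell'(e))=1$ and $\varphi(\ell(e))=0$. The sum is therefore at most

$$\sum_{e}\mathbb E\big[\varphi(\ell'(e))-\varphi(\ell(e))\big]=\sum_v\mathbb E\big[\varphi(v)\,(d_{t'}(v)-d_t(v))\big]\le D(Q)+D(P).$$

Each expectation involves at most seven nodes. □

Note that the bound does not depend on the number of steps of $g$.

## 4. A decomposition theorem

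We show next that $V$ can be cut into small parts while the defect of the system grows only by a polylogarithmic factor. Let $P$ be given by Proposition 3.1, and let $Q$ be its sharpening. The symbols $t,\ell,F_v,\delta_a$ refer to $P$, and $t',\ell',s$ to $Q$.

### 4.1. The auxiliary digraph

Consider the dyadic subintervals of $\{0,\dots,\Lambda-1\}$. For $|I|\ge2$, let $a_I$ be the largest element of the left half of $I$. Every node *reaches* the whole interval. A node $v$ which reaches $I$, with $|I|\ge 2$, also reaches the left half of $I$ if $F_v(a_I)\ge4/5$, and the right half if $F_v(a_I)\le1/5$. Otherwise it reaches neither.

If $v$ reaches $I$, then each end of $I$ is either an end of the whole interval or a threshold at which $v$ was sent towards $I$. By Proposition 3.2,

$$\Pr[t(v)\in I]\ge3/5\quad\text{and}\quad\Pr[s(v)\notin I]\le2\eta.\tag{4.1}$$

For each hyperarc $e$ and each ordered pair of distinct nodes $u,v\in e$, introduce an arc $(u,v)$, with *weight* and *length*

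$$w=\Pr[\ell'(e)=v],\qquad\lambda=\sum_{I\text{ reached by }v,\ |I|\ge2}\delta_{a_I}(u,v).$$

There are at most $6m\le18n$ arcs. Given an ordered partition, $(u,v)$ is *backward* if $u$ is in a later part than $v$. If $e$ is misplaced for $t'$, one of its arcs entering $\ell'(e)$ is backward. So the expected number of misplaced hyperarcs is at most the total weight of the backward arcs.

**Lemma 4.1.** *The sum of $w\lambda$ over all the arcs is at most*

$$W=3\log N\,\big(2D(P)+2D(Q)+36\eta n\big).$$

**Proof.** Fix one of the $\log\Lambda\le3\log N$ possible lengths $|I|\ge2$. Define $g(y)=a_I$, where $I$ is the dyadic interval of this length containing $\lfloor y/4^j\rfloor$. The function $g$ is nondecreasing.

A node reaches at most one interval of this length. Let $(u,v)$ be an arc of $e$ such that $v$ reaches $I$. By independence and by (4.1),

$$
\begin{aligned}
w\,\delta_{a_I}(u,v)&=\Pr[\ell'(e)=v,\ t(v)\le a_I<t(u)]\\
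&\le2\eta+\Pr[\ell'(e)=v,\ t(v)\le g(t'(v))<t(\ell(e))].
\end{aligned}
$$

Each pair $(e,v)$ corresponds to at most two arcs. By Proposition 3.3, the fixed length contributes at most $36\eta n+2D(P)+2D(Q)$. □

### 4.2. Splitting a large set

**Lemma 4.2.** *Let $C\subseteq V$ with $|C|>\max\{1,n/q\}$. There exist an interval $I$ with $|I|\ge2$, reached by all the nodes of $C$, and nodes $x,y\in C$ with $\delta_{a_I}(x,y)>1/100$.*

**Proof.** Let $I$ be the smallest interval reached by all the nodes of $C$. If $|I|=1$, then by (4.1) two distinct nodes have the same label with probability at least $1/5$, contrary to injectivity. So $|I|\ge2$.

Put $a=a_I$, and suppose that $\delta_a(u,v)\le1/100$ for all $u,v\in C$. Then the values $F_v(a)$, $v\in C$, differ by at most $1/100$. By the minimality of $I$, one of them is below $4/5$ and one is above $1/5$. Hence they all lie in $[0.1,0.9]$, and all the $|C|^2>(n/q)^2$ ordered pairs in $C$ are locked. This contradicts Proposition 3.1. □

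For $S\subseteq V$, let $\operatorname{vol}(S)$ be the sum of $w\lambda$ over the arcs with at least one end in $S$.

**Lemma 4.3.** *A set $C$ as in Lemma 4.2 has an ordered partition into two non-empty parts such that one of them, $S$, has at most $|C|/2$ nodes, and the backward arcs between the parts have weight at most*

$$200\ln(n+1)\,\big(W/n+\operatorname{vol}(S)\big).$$

**Proof.** Take $I,x,y$ from Lemma 4.2, and put $f(v)=\delta_{a_I}(x,v)$. Then $f(x)=0$ and $f(y)>1/100$. All the nodes of $C$ reach $I$, so (3.1) gives $f(v)-f(u)\le\lambda$ for each arc $(u,v)$ inside $C$.

For $0\le\theta\le1/100$, take $\{v\in C:f(v)>\theta\}$ as the first part and $\{v\in C:f(v)\le\theta\}$ as the second. Both are non-empty. The backward arcs are those with $f(u)\le\theta<f(v)$. Let $\kappa(\theta)$ be their weight.

Suppose that at most half of the nodes of $C$ have $f(v)\le1/200$. For $0\le\theta\le1/200$, let $S_\theta$ be the second part, and put

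$$G(\theta)=W/n+\int_0^\theta\kappa(\xi)\,d\xi.$$

An arc contributes at most $w\lambda$ to the integral, and contributes only if its tail is in $S_\theta$. So $G(\theta)\le W/n+\operatorname{vol}(S_\theta)\le(n+1)G(0)$. Consequently

$$\int_0^{1/200}\frac{\kappa(\theta)}{G(\theta)}\,d\theta\le\ln(n+1),$$

and some $\theta$ satisfies $\kappa(\theta)\le200\ln(n+1)\,G(\theta)$, as required.

In the remaining case, use $1/200\le\theta\le1/100$, let $S_\theta$ be the first part, and put $G(\theta)=W/n+\int_\theta^{1/100}\kappa(\xi)\,d\xi$. An arc now contributes only if its head is in $S_\theta$, and the same argument applies. □

The following procedure collects the steps described so far.

**procedure** *Split*($\mathscr H,P_0,q$)
  **begin**
    $P:=$ the conditioning of $P_0$ given by Proposition 3.1;
    $Q:=$ the sharpening of $P$; $\Pi:=(V)$;
    **while** a part $C$ of $\Pi$ has $|C|>\max\{1,n/q\}$ **do**
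      replace $C$, in its position, by the two parts given by Lemma 4.3;
    **return** $\Pi$ and $Q$
  **end** {*Split*}.

**Theorem 4.1.** *There is an absolute constant $c_0\ge1$ such that the following holds with $\beta=c_0\log^7N$. Let $q$, $b$ and $P_0$ be as in Proposition 3.1, and let $r$ be the level of $P_0$. Then Split returns an ordered partition $(V_1,\dots,V_p)$ with $|V_i|\le\max\{1,n/q\}$, and a system $Q$ of level $r-b$ and range at most $\beta\Lambda$. The restrictions $Q_i$ of $Q$, regarded as systems on the hypergraphs $\mathscr H_i$, satisfy*

$$\sum_iD(Q_i)\le\beta\,\big(D(P_0)+\eta n\big).$$

**Proof.** Fewer than $n$ splits are performed. Each node belongs to the set $S$ of Lemma 4.3 at most $\log n$ times, so the volumes of these sets add up to at most $2W\log n$. Every backward arc of the final partition is created by one of the splits. Their total weight is therefore at most

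$$200\ln(n+1)\,(1+2\log n)\,W.$$

Take expectations in (2.1) and sum over $v$. A hyperarc is counted at most three times, so

$$\sum_iD(Q_i)\le D(Q)+O(\log^2N)\,W.$$

The claim follows from Lemma 4.1, since $D(P)\le3D(P_0)$ and $D(Q)\le O(\log^4N)\,D(P)$. The range is multiplied by $4^j=O(\log^2N)$. □

## 5. An approximation algorithm

The algorithm solves the relaxation once and then applies *Split* for $k$ rounds. Its input is a subcubic hypergraph with at most $N$ nodes.

**procedure** *Roots*($\mathscr H,k$)
  **begin**
    $q:=\lceil N^{1/k}\rceil$; $b:=\lceil1800\,q^2\ln N\rceil$;
    $\Lambda:=$ the least power of two which is at least $N$;
    find a system of level $kb+7$ and range $\Lambda$ with minimum defect;
    $\Pi:=(V)$;
    **for** $i:=1$ **to** $k$ **do**
      apply *Split* to the hypergraph and the system of each part of $\Pi$,
      and replace the part, in its position, by the parts obtained;
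    **return** the order defined by $\Pi$
  **end** {*Roots*}.

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Given a hypergraph $\mathscr H$ of size $\sigma\ge2$ without isolated nodes, and an integer $k\ge1$, a spanning hypertree with*

$$|R|+|E_X|\le(c\log\sigma)^{7k}\operatorname{def}(\mathscr H)$$

*can be found deterministically in time $\exp\big(O(\sigma^{2/k}\log^3\sigma)\big)$.*

**Proof.** A visit from the empty set tells whether $\rho(\mathscr H)=0$, and in that case gives an optimal hypertree. So assume $\rho(\mathscr H)\ge1$, whence $\operatorname{def}(\mathscr H)\ge1$. By Proposition 2.2 we may assume that $\mathscr H$ is subcubic, with at most $N=3\sigma$ nodes. Every labelling then has defect at most $n+m\le4N$, which is sufficient if $\beta^k\ge N$.

Assume $\beta^k<N$, so that $k\le\log N$, and run *Roots*. All the ranges are at most $2N\beta^k\le N^3$, and each round lowers the level by $b$. Thus Theorem 4.1 applies to every call of *Split*. Let $D_i$ be the sum of the defects of the systems after $i$ rounds. Then $D_0\le\operatorname{def}(\mathscr H)$ and $D_i\le\beta(D_{i-1}+\eta N)$. Since $k\eta N\le1$,

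$$D_k\le\beta^k\big(\operatorname{def}(\mathscr H)+1\big)\le2\beta^k\operatorname{def}(\mathscr H).$$

As $q^k\ge N$, all the final parts are singletons. On a single node, the defect of a system equals that of any labelling. By Section 2.2, the returned order has defect exactly $D_k$, and Proposition 2.1 gives the hypertree.

The initial level is $r=O(N^{2/k}\log^2N)$. The linear program and all the systems have $N^{O(r)}$ entries. The conditioning in Proposition 3.1 is found by enumeration, the sharpening is computed on each set of nodes separately, and Lemma 4.3 requires trying at most $n$ thresholds. The probabilities of a system have a common denominator, initially of length $N^{O(r)}$. Conditioning does not increase this length, and the $k$ sharpenings multiply it by at most $\beta^k<N$. The total time is $N^{O(r)}$. □

**Theorem 5.2.** *Fix $0<\varepsilon\le1$. For hypergraphs with $n$ nodes and at most $n$ hyperarcs, and in particular for basis hypergraphs, one can find deterministically:*

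(i) *a root set of size at most $n^\varepsilon\rho(\mathscr H)$, in time $\exp\big((\log n)^{O(1/\varepsilon)}\big)$;*

(ii) *a root set of size at most $(\log n)^{O(1/\varepsilon)}\rho(\mathscr H)$, in time $\exp(O(n^\varepsilon))$.*

**Proof.** Isolated nodes are roots of every spanning hypertree. Setting them aside and adding them back preserves the ratio $\alpha=(c\log\sigma)^{7k}$ of Theorem 5.1. Since $m\le n$ and $\alpha\ge1$,

$$2|R|=|R|+|E_X|+n-m\le\alpha\big(2\rho(\mathscr H)+m-n\big)+n-m\le2\alpha\rho(\mathscr H).$$

Moreover $\sigma\le n^2$. For (i) take $k=\lfloor\varepsilon\log n/(7\log(2c\log n))\rfloor$, and for (ii) take $k=\lceil5/\varepsilon\rceil$. Instances with $\sigma<2$, or with $n$ below a constant depending on $\varepsilon$, are solved directly. □

## 6. Special cases

Let $U$ be a finite set. A *rule* is a pair $(A,B)$ of subsets of $U$, not both empty. When all of $A$ and all but one element of $B$ have been visited, the rule visits that element. A *generating set* is a set from which the rules visit all of $U$.

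**Lemma 6.1.** *Given $|U|$ rules on $U$, one can construct a hypergraph with $3|U|$ nodes and $3|U|$ hyperarcs whose root sets and the generating sets can be converted into each other, in polynomial time, without increasing their size.*

**Proof.** For each $u\in U$ take three nodes $u,u',u''$ and the hyperarcs $\{u,u'\}$ and $\{u,u''\}$. For each rule take the hyperarc $B\cup\{u',u'':u\in A\}$. A generating set is clearly a root set.

Conversely, let $R$ be a root set, and let $\bar R$ be the set of those $u$ whose triple meets $R$. We show by induction along the visit that $u$ is generated from $\bar R$ whenever a node of its triple has been visited. The hyperarcs $\{u,u'\}$ and $\{u,u''\}$ do not reach a new triple. If the hyperarc of a rule visits $u'$ or $u''$, then the other of these two nodes was already visited. If it visits an element of $B$, then that element is already generated or the rule generates it. □

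### 6.1. Zero forcing

In a loopless digraph $G$, a visited vertex with exactly one unvisited out-neighbour may visit, or *force*, that neighbour. A *zero forcing set* is a set from which all the vertices get visited, and $Z(G)$ is the least size of such a set. An undirected graph is regarded as a symmetric digraph.

**Theorem 6.1.** *The bounds of Theorem 5.2 hold for finding a zero forcing set of an unweighted graph or digraph $G$ with $n$ vertices, with $Z(G)$ in place of $\rho(\mathscr H)$.*

**Proof.** Apply Lemma 6.1 to the rules $(\{u\},\{\text{out-neighbours of }u\})$, and use Theorem 5.2 with $\varepsilon/2$. □

Up to a constant factor, undirected zero forcing is already as hard to approximate as the root set problem with $m=n$.

**Lemma 6.2.** *Given $\mathscr H$ with $n$ nodes and $n$ hyperarcs, one can construct an undirected graph $G$ with $n(n+1)$ vertices such that $Z(G)\le n(\rho(\mathscr H)+1)$, and such that any zero forcing set $Y$ yields in polynomial time a root set of size at most $2|Y|/n+1$.*

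**Proof.** Number the nodes and the hyperarcs from $1$ to $n$. Take cliques $K_0,\dots,K_n$, each with $n$ vertices. Join vertex $i$ of $K_{l-1}$ to vertex $i'$ of $K_l$ when hyperarc $i$ contains node $i'$. The whole of $K_0$, together with a copy of a minimum root set in each other clique, forces the cliques one after the other. This proves the bound on $Z(G)$.

Consider a sequence of forces from $Y$. A force inside a clique completes that clique, so each clique contains at most one. A vertex can force outside its clique only when its clique is complete. Hence the forces between two consecutive cliques all have the same direction, and at most $n/2$ cliques receive forces from both sides.

Among the other cliques there is one, $K$, with $|Y\cap K|\le2|Y|/n$. At least $n-|Y\cap K|-1$ of its vertices are forced from a single neighbouring clique. In chronological order these forces form a triangular sequence of $\mathscr H$ or of its transpose. This gives a root set of size at most $|Y\cap K|+1$. □

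### 6.2. Feedback vertex sets

It is proved in [12] that, for every constant $\alpha$, approximating a minimum feedback vertex set of an unweighted digraph within $\alpha$ is NP-hard. This was previously known under the Unique Games Conjecture [7].

**Theorem 6.2.** *Unless P = NP, no polynomial algorithm approximates within a constant factor a minimum root set of a basis hypergraph, or a minimum zero forcing set of an unweighted undirected graph.*

**Proof.** Given a digraph, apply Lemma 6.1 to the rules $(\{\text{in-neighbours of }v\},\{v\})$. The generating sets are exactly the feedback vertex sets. Choose $v$ as the head of the hyperarc of its rule, and $v'$, $v''$ as the heads of $\{v,v'\}$, $\{v,v''\}$. With sufficiently small multipliers the incidence matrix is strictly diagonally dominant, so it is a basis. The first claim follows from [12].

By Lemma 6.2, an $\alpha$-approximation for undirected zero forcing gives a root set of size at most $2\alpha(\rho(\mathscr H)+1)+1$. This is at most $5\alpha\rho(\mathscr H)$ when $\rho(\mathscr H)\ge1$, and the case $\rho(\mathscr H)=0$ is recognized by a visit. □

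**Remarks.** Theorem 5.1 holds for any number of hyperarcs, but when $m>n$ it only bounds $|R|$ in terms of $\rho(\mathscr H)+(m-n)/2$. The algorithm is not polynomial, and it is not meant to replace the greedy choice of the roots inside a simplex code. We leave open whether the ratio $n^\varepsilon$ can be reached in polynomial time, and whether a polylogarithmic ratio can be reached in quasi-polynomial time.
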